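\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\Was}{\mathcal{W}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\bV}{\bm{V}}

\begin{document}
\title{Necessary and Sufficient Conditions for the State Evolution of Orthogonal AMP with Arbitrarily Many Measurement Vectors and Correlated Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Orthogonal approximate message passing (OAMP) for multiple measurement vectors and multiple transforms sends $N\times M$ messages through $N\times N$ orthogonal matrices. Its state evolution (SE) is derived by conditioning on independent Haar matrices. That argument breaks down when $M$ reaches $N$, and it does not cover partially correlated transforms. This paper determines when SE is valid without either restriction.

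We consider a fixed network, a fixed number of iterations, IID rows of local data, and row-wise Lipschitz estimators whose outputs are centred, orthogonalized and of bounded covariance. SE means that, on average, the rows approach their Gaussian model in Wasserstein distance per coordinate. Two conditions decide the question. The first is a fourth-moment condition on products of the transforms, which may be deterministic. If it fails, SE fails for some algorithm with fixed $M$. If it holds, then SE is valid uniformly in $M$ if and only if the distortion-rate functions of the source terms are equicontinuous at rate zero. A source term is the output of an estimator averaged over its Gaussian input. As applications, we obtain an explicit SE for jointly invariant Haar transforms with arbitrary correlation, and a weight-spectrum criterion for SE in MIMO systems with binary linear codes and symmetric Lipschitz decoders.
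\end{abstract}

\section{Introduction}
\subsection{Problem Formulation}
Cheng, Liu, Liang, Manton and Li Ping \cite{Cheng} study networks of local constraints joined by orthogonal transforms,
\[
\Xi_k=V_kX_k,\qquad V_k\in\R^{N\times N},\quad X_k\in\R^{N\times M}.
\]
This covers problems with multiple measurement vectors (MMVs) and with multiple transforms (MTs). Their receiver, augmented OAMP (A-OAMP), makes the output error at each port of a local estimator orthogonal to the input error at that port. The purpose is to keep the rows of the errors Gaussian, so that a recursion on $M\times M$ matrices, the state evolution (SE), predicts the mean-square error (MSE). The derivation in \cite{Cheng}, which its authors describe as intuitive, takes $M$ fixed and the $V_k$ independent and Haar. This leaves two questions.

\underline{Many measurement vectors:} In the multiple-input multiple-output (MIMO) example of \cite{Cheng}, $N$ counts antennas and $M$ counts uses of a quasi-static channel. If each antenna sends a codeword, $M$ can far exceed $N$, and a decoder couples all $M$ entries of a row. When is SE still correct?

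\underline{Correlated transforms:} The columns of an MMV problem share one transform, while an MT problem has independent ones. The intermediate case is posed as an open problem in \cite[Sec.~VI]{Cheng}. Which dependence can SE tolerate, and how should the recursion change?

\subsection{SE by Conditioning}
SE for approximate message passing (AMP) \cite{DMM} was proved by conditioning the matrix on the products already computed \cite{Bolt,BM}. The same method applies to OAMP \cite{Ma} and vector AMP \cite{RSF,Take}. It has been extended to messages with a fixed number of columns and to networks \cite{JM,Pandit,GB,CC}. Finite-sample versions for non-separable estimators are given in \cite{Reeves,Cakmak}.

The method needs randomness to remain after conditioning. When $M\ge N$, a single pair $(X,VX)$ typically determines $V$, and none remains after the first step.

\subsection{Structured Transforms and Long Rows}
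SE holds for delocalized matrices with random signs or signed permutations \cite{DLS,WZF}. Gorini, Jones, Kunisky and Pesenti \cite{GJKP} treat polynomial iterations on deterministic symmetric orthogonal matrices with entries at most $N^{-1/2+o(1)}$, after removing the all-ones direction. These works also cover iterations that we do not consider. Their conditions are sufficient ones, and their rows have fixed dimension.

For long rows, even the first iteration requires a high-dimensional central limit theorem. For general vectors with bounded entries, the Wasserstein bounds of \cite{Zhai,EMZ} give a vanishing error per coordinate only when $M\ll N$. A Poincar\'e inequality removes this restriction \cite{CFP}, but codebooks with large minimum distance have no such concentration property.

\subsection{Contributions of This Paper}
We fix the network and the number of iterations. The local data are IID across rows. The estimators are row-wise and Lipschitz in the messages, with centred, orthogonalized outputs of bounded covariance. They may depend on the local data in any measurable way. Within this class, Theorem~\ref{thm:main} answers both questions.
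\begin{itemize}
\item The transforms need not be random. They must satisfy the fourth-moment condition \eqref{eq:T}, which is necessary already for fixed $M$. For a single transform it reads $N^{-1}\sum_{i,j}V_{ij}^4\to0$, at any speed.
\item Under \eqref{eq:T}, SE holds uniformly in $M$ if and only if the source terms, i.e., the estimator outputs averaged over their Gaussian inputs, are \emph{incompressible}. This means that $o(M)$ nats cannot reduce their MSE by an amount of order $M$.
\item Correlated transforms between two nodes are handled by orthogonalizing their ports jointly. The SE covariance is then multiplied entrywise by the limits of $N^{-1}\tr(V_kV_l^\top)$. This applies to every jointly invariant Haar family of fixed size for which these limits exist (Corollary~\ref{cor:haar}).
\end{itemize}

The proof uses the randomness of the data. We condition on a description of each row that costs $o(M)$ nats. What remains of the row can then be hidden in Gaussian noise. It follows that the whole iteration responds linearly when one row is resampled, although that row changes by order $\sqrt M$. Orthogonality forces this response to spread over many rows, and Stein's method gives Gaussianity.

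Several tools are borrowed. The resampling form of Stein's method is due to Chatterjee \cite{Chat}, and \eqref{eq:pisier} adapts an argument of Ivanisvili, van Handel and Volberg \cite{IVV}. Conditioning on little information is in the spirit of \cite{Eldan}. The comparison of metrics in Step~5 of Sec.~\ref{sec:induction} is due to Bo{\l}botowski and Bouchitt\'e \cite{BB}. For independent diagonal factors, the Appendix is related to the freeness results of \cite{AF}.

\subsection{Notation}
Rows of a message are written as column vectors. The Euclidean norm of a vector or message is $|\cdot|$. The operator and Schatten norms are $\|\cdot\|$ and $\|\cdot\|_p$, and $\circ$ is the entrywise product. The quadratic Wasserstein distance is $\Was$, and information is in nats. The letter $g$ denotes a standard Gaussian vector, independent of all else unless stated otherwise. Constants $C$ do not depend on $N$ or $M$. Random variables take values in standard Borel spaces, and optimal couplings are selected measurably \cite[Cor.~5.22]{Villani}.

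\section{Preliminaries}
\subsection{Incompressible Vectors}
\begin{definition}
For a centred random vector $X\in\R^M$, let
\[
\beta_X(R)=\sup\big\{M^{-1}\E|\E[X\mid Y]|^2:\ I(X;Y)\le RM\big\}.
\]
A family of such vectors, of any dimensions, is \emph{incompressible} if $\sup_X\beta_X(R)\to0$ as $R\to0$.
\end{definition}

Here $\beta_X(R)=D_X(0)-D_X(R)$, where $D_X$ is the quadratic distortion-rate function per coordinate. Incompressibility is therefore equicontinuity of these functions at rate zero.

\begin{lemma}\label{lem:beta}
If $\E e^{\langle u,X\rangle}\le e^{\sigma^2|u|^2/2}$ for all $u$, then $\beta_X(R)\le2\sigma^2R$. For any centred $X$ and any $M\times M$ matrix $Q$, $\beta_{QX}\le\|Q\|^2\beta_X$.
\end{lemma}
\begin{IEEEproof}
By the Donsker--Varadhan formula, a law with mean $m$ has relative entropy at least $|m|^2/(2\sigma^2)$ from the law of $X$. Apply this to the law of $X$ given $Y$. For the second claim, generate $Y$ from $QX$ with independent randomness, so that $I(X;Y)=I(QX;Y)$.
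\end{IEEEproof}

\subsection{Incoherent Block Matrices}
The proof of sufficiency concerns a sequence of systems indexed by $N$, with $M=M(N)$ arbitrary. In this section, Sec.~\ref{sec:proof} and the Appendix, limits in $N$ are taken along a fixed non-principal ultrafilter, so every bounded sequence converges. We often use the fact that an estimate proved for every sequence of parameter values is uniform in that parameter. For random matrices or messages, and for families of them indexed by $j$, we write
\[
A\approx B\ \text{ if }\ \E\|A-B\|_2^2=o(NM),\qquad
A_j\simeq B_j\ \text{ if }\ \sum_j\E\|A_j-B_j\|_2^2=o(NM).
\]

Block matrices have $O(N)$ block rows $W_{i\cdot}$ and block columns $W_{\cdot j}$, and blocks $W_{ij}$ of size $O(M)$. A matrix is \emph{bounded} if its operator norm is surely at most $C$. Put $\kappa(W)=\sum_{i,j}\|W_{ij}\|_4^4$, so that $\kappa^{1/4}$ is a norm.

\begin{definition}
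A block matrix $W$ is \emph{incoherent} if it is bounded and $\E\kappa(W)=o(NM)$.
\end{definition}

Incoherence is preserved by sums, transposition and multiplication by bounded block-diagonal matrices. It also passes from $W$ to any bounded $W'\approx W$. By H\"older's inequality it implies
\begin{equation}\label{eq:diag}
\textstyle\sum_i\E\|W_{ii}\|_1=o(NM).
\end{equation}

Suppose that $\E\kappa(W)=o(NM)$. Split each block as $W_{ij}^\flat+W_{ij}^\sharp$, where $W^\flat_{ij}$ keeps the singular values that are at most $\eta$. Since $\|W^\sharp\|_2^2\le\kappa(W)/\eta^2$, we can choose $\eta=o(1)$ such that
\begin{equation}\label{eq:split}
\|W_{ij}^\flat\|\le\eta,\qquad W^\sharp\approx0.
\end{equation}
The block rows and block columns of both parts have operator norms no larger than those of $W$.

\begin{lemma}\label{lem:inc}
\begin{itemize}
\item[(i)] Let $W$ be incoherent. Let $\Delta_j$ be bounded and block-diagonal, with $\sum_j\E\|\Delta_j\|_2^2=O(NM)$. Then $\Delta_jW_{\cdot j}\simeq0$ and $W_{j\cdot}\Delta_j\simeq0$.
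\item[(ii)] If $W=W'+W''$ has bounded blocks, then $\kappa(W)\le C\|W\|_2\|W'\|_2+C\|W\|_2^{3/2}\kappa(W'')^{1/4}$.
\item[(iii)] If $Y=\sum_\alpha g_\alpha Y_\alpha$ satisfies $\|\E YY^\top\|,\|\E Y^\top Y\|\le\sigma^2$, then $\E\|Y\|_4^4\le3\sigma^2\E\|Y\|_2^2$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
For (i), $\sum_j\|\Delta_jW_{\cdot j}\|_2^2\le2\eta^2\sum_j\|\Delta_j\|_2^2+C\|W^\sharp\|_2^2$, and the other claim is the transpose. For (ii), apply H\"older's inequality to $\kappa(W)=\sum\langle W'_{ij}+W''_{ij},W_{ij}W_{ij}^\top W_{ij}\rangle$ and use $\kappa(W)\le C\|W\|_2^2$. For (iii), Wick's formula gives the terms $\tr(\E YY^\top)^2$, $\tr(\E Y^\top Y)^2$ and $\sum\tr(Y_\alpha Y_{\alpha'}^\top)^2$. The last is at most $\sum\|Y_\alpha Y_{\alpha'}^\top\|_2^2=\tr(\E Y^\top Y)^2$.
\end{IEEEproof}

\subsection{Smooth Functions}
A map $\phi$ between Euclidean spaces is \emph{smooth} if $\phi(z)=\E\phi_0(z+\delta g)$, where $\phi_0$ is $C$-Lipschitz and $\delta>0$ does not depend on $N$. Its Jacobian is bounded and equals $\phi'(z)=\delta^{-1}\E[\phi_0(z+\delta g)g^\top]$. Bessel's inequality then gives the dimension-free bound
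\begin{equation}\label{eq:S1}
\|\phi'(z)-\phi'(y)\|_2\le C|z-y|.
\end{equation}
Suppose further that the values of $\phi_0$ are bounded matrices, with the Lipschitz property taken in $\|\cdot\|_2$. Then $H_\alpha=\partial\phi/\partial z_\alpha$ satisfies
\begin{equation}\label{eq:S2}
\Big\|\sum_\alpha y_\alpha H_\alpha\Big\|_2\le C|y|,\qquad
\Big\|\sum_\alpha H_\alpha H_\alpha^\top\Big\|+\Big\|\sum_\alpha H_\alpha^\top H_\alpha\Big\|\le C.
\end{equation}
The second bound is Bessel's inequality for $\phi_0x$ and $\phi_0^\top x$, where $x$ is a unit vector.

For a centred vector $\xi\in\R^d$, define
\[
h_\tau(\xi)=\Was(\xi+\tau g,\tau g).
\]
This measures how well noise of size $\tau$ hides $\xi$. Let $g^*$ be standard Gaussian with $\E|\xi+\tau g-\tau g^*|^2=h_\tau(\xi)^2$. By Jensen's inequality,
\begin{equation}\label{eq:tilde}
\tilde\xi:=\tau\,\E[g^*\mid\xi]\quad\text{satisfies}\quad
\E\tilde\xi=0,\quad\|\E\tilde\xi\tilde\xi^\top\|\le\tau^2,\quad\E|\xi-\tilde\xi|^2\le h_\tau(\xi)^2 .
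\end{equation}
The next lemma takes the place of Taylor's formula.

\begin{lemma}[Linearization]\label{lem:lin}
Let $\phi_i$ be smooth with common constants, and let $z_i$ be fixed. Let $\|\sum_iB_i^\top B_i\|\le C$ and $\|B_i\|\le\eta\le\delta/(2\tau)$. Then
\[
\sum_i\E|\phi_i(z_i+B_i\xi)-\phi_i(z_i)-\phi_i'(z_i)B_i\xi|^2\le C\big(h_\tau(\xi)^2+\tau^4\eta^2d\big).
\]
\end{lemma}
\begin{IEEEproof}
Let $\phi_{i,1}$ be the convolution of $\phi_{i,0}$ with $\mathcal N(0,\delta^2I-\tau^2B_iB_i^\top)$. It is smooth with parameter $\delta/\sqrt2$. The map $\psi(x)=(\phi_{i,1}(z_i+B_ix))_i$ is $C$-Lipschitz, and $\E\psi(x+\tau g)=(\phi_i(z_i+B_ix))_i$. By \eqref{eq:S1},
\[
\sum_\alpha\|\partial_\alpha\psi'\|_2^2\le C\sum_i\|B_i\|^2\|B_i\|_2^2\le C\eta^2d .
\]
Put $r(x)=\psi(x)-\E\psi(\tau g)-\E[\psi'(\tau g)]x$. Two uses of the Gaussian Poincar\'e inequality give $\E|r(\tau g)|^2\le C\tau^4\eta^2d$. The vector to be estimated is $\E[r(\xi+\tau g)\mid\xi]$. As $r$ is $C$-Lipschitz, its second moment is at most $2\E|r(\tau g^*)|^2+Ch_\tau(\xi)^2$.
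\end{IEEEproof}

\subsection{Resampling}
Let the coordinates of $\omega=(\omega_j)$ be independent given a variable $\theta$, and write $\E_\theta$ for expectation given $\theta$. Functions of $\omega$ may also depend on $\theta$, and conditioning on $\omega$ includes $\theta$. Let $\omega'$ be a conditionally independent copy of $\omega$, and let $\omega_{-j}$ omit coordinate $j$. Define
\[
\dd_jF=F(\omega_{-j},\omega_j')-\E[F\mid\theta,\omega_{-j}].
\]
Given $\omega$, these increments are independent and centred.

Let $\mathcal S$ contain each index independently with probability $p$. Form $\hat\omega$ by resampling the coordinates of $\omega$ in $\mathcal S$, independently of $\omega'$ given $\theta$. A hat denotes evaluation at $\hat\omega$ with the same $\omega'$.

\begin{lemma}
For square-integrable $F,F_1$, any bilinear product and any norm $\|\cdot\|_*$,
\begin{align}
\E_\theta[FF_1]-\E_\theta F\,\E_\theta F_1&=\int_0^1\sum_j\E_\theta[\dd_j\hat F\,\dd_jF_1]\,dp,\label{eq:cov}\\
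\E\|F-\E_\theta F\|_*&\le\int_0^1\E\Big\|\sum_{j\in\mathcal S}\dd_jF\Big\|_*\frac{dp}p.\label{eq:pisier}
\end{align}
\end{lemma}
\begin{IEEEproof}
Differentiation in $p$ sums, over $j$, the difference between resampling and keeping coordinate $j$. Applied to $\E_\theta[\hat FF_1]$, this gives \eqref{eq:cov}. The pair $(\omega,\hat\omega)$ is exchangeable given $\mathcal S$, so the same rule gives
\[
-\frac d{dp}\E[F\mid\hat\omega]=\frac1p\,\E\Big[\sum_{j\in\mathcal S}\big(F(\omega_{-j},\hat\omega_j)-\E[F\mid\theta,\omega_{-j}]\big)\Bigm|\hat\omega\Big].
\]
Given $(\omega,\mathcal S)$, the variables $(\hat\omega_j)_{j\in\mathcal S}$ have the law of $(\omega'_j)_{j\in\mathcal S}$. Integration and Jensen's inequality give \eqref{eq:pisier}.
\end{IEEEproof}

\section{OAMP for Many Measurement Vectors and Correlated Transforms}
\subsection{Generic Iterative Process}
Fix a finite multigraph and integers $q,T\ge1$. Each edge has two directions, $e$ and $\bar e$. A directed edge carries $q$ deterministic orthogonal $N\times N$ matrices $V_{e,k}$, with $V_{\bar e,k}=V_{e,k}^\top$. The $M$ columns of a message are divided into $q$ groups, and $V_{e,k}$ acts on group $k$. The edge thus applies the orthogonal block matrix
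\[
\bV_e=\textstyle\sum_kV_{e,k}\otimes\Pi_k,
\]
where $\Pi_k$ projects $\R^M$ onto group $k$. The setting of \cite{Cheng} has $q=1$.

A \emph{site} $j=(v,n)$ is row $n$ at node $v$. It holds local data $\omega_j$, such as a source row, a noise row or a singular value. The $\omega_j$ are independent, and those at $v$ are copies of a variable $\omega_v$. For $t=1,\dots,T$ and each $e$ leaving $v$, the process computes
\begin{equation}\label{eq:gip}
U^t_{e,n}=f_e^t(\omega_{v,n},Z_{v,n}^{<t})\in\R^M,\qquad Z_e^t=\bV_eU_e^t .
\end{equation}
Here $Z^{<t}_{v,n}$ stacks row $n$ of all messages that entered $v$ before time $t$. A \emph{local model} consists of $M$, the column groups, the laws of the $\omega_v$ and the estimators $f_e^t$. It does not involve $N$.

\subsection{State Evolution}
Fix $q\times q$ positive semidefinite matrices $\rho_e=\rho_{\bar e}$ with unit diagonal. We also regard $\rho_e$ as an $M\times M$ matrix that is constant on each pair of groups. SE defines centred jointly Gaussian vectors $G_e^t\in\R^M$, independent of the local data and independent across directed edges, by
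\begin{equation}\label{eq:SE}
\E\,G_e^t(G_e^s)^\top=\rho_e\circ\E\,f_e^t(\omega_v,G_v^{<t})f_e^s(\omega_v,G_v^{<s})^\top .
\end{equation}
The vector $G_v^{<t}$ is stacked in the same way as $Z_{v,n}^{<t}$. Entrywise multiplication by $\rho_e$ preserves the trace and contracts the operator and trace norms. The \emph{source term} of an estimator is
\[
b_e^t(\omega_v)=\E[f_e^t(\omega_v,G_v^{<t})\mid\omega_v].
\]

\begin{assumption}[Admissible local model]\label{ass}
For a constant $L$, all $t$ and all $e$ leaving $v$:
\begin{itemize}
\item[(A1)] $f_e^t(\omega,\cdot)$ is $L$-Lipschitz for every $\omega$;
\item[(A2)] $f_e^t(\omega_v,G_v^{<t})$ has mean zero and zero cross-covariance with $G_{\bar e}^s$ for all $s<t$;
\item[(A3)] $\|\E\,b_e^t(b_e^t)^\top\|\le L^2$.
\end{itemize}
\end{assumption}

By induction and the Gaussian Poincar\'e inequality, the outputs and all matrices in \eqref{eq:SE} have bounded covariance. It follows that $\E|f_e^t(\omega_v,0)|^2=O(M)$ and $\E|Z_e^t|^2=O(NM)$.

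\underline{\textbf{Notes:}} A-OAMP has the form \eqref{eq:gip} when its centred signals are generated causally by row-wise Lipschitz maps, its prototypes are row-wise Lipschitz, and its Gram--Schmidt coefficient matrices are bounded. The first rounds carry the signals themselves, and the later rounds carry the Gram--Schmidt errors. The orthogonality in (A2) is then the port-wise orthogonality of \cite{Cheng}, evaluated under the SE law. Singular values are part of the local data, so they are taken IID across rows.

We measure the accuracy of SE by
\[
\Err_N=\frac1{NM}\sum_{j=(v,n)}\inf\E|Z_j^{\le T}-G_j|^2 ,
\]
where the infimum is over couplings in which $G_j$ has the law of $G_v^{\le T}$ and is independent of $\omega_j$. This controls the MSE. Indeed, let $\psi(\omega,\cdot)$ be $C$-Lipschitz with $\E|\psi(\omega_v,G_v^{\le T})|^2\le CM$. Then
\begin{equation}\label{eq:mse}
\Big|\frac1{NM}\sum_n\E|\psi(\omega_{v,n},Z_{v,n}^{\le T})|^2-\frac1M\E|\psi(\omega_v,G_v^{\le T})|^2\Big|\le C\sqrt{\Err_N}.
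\end{equation}

\subsection{Conditions for the Validity of SE}
A walk \emph{backtracks} where a step $e$ is followed by $\bar e$. A \emph{route} $\pi$ is a non-backtracking walk $e_1,\dots,e_r$ with a group $k_s$ chosen at each step. Put $V_\pi=V_{e_r,k_r}\cdots V_{e_1,k_1}$. The empty route is allowed and has $V_\pi=I$. If $\pi$ and $\pi'$ follow the same walk, put $\rho_{\pi\pi'}=\prod_s(\rho_{e_s})_{k_sk_s'}$. Otherwise put $\rho_{\pi\pi'}=0$. The condition on the transforms is
\begin{equation}\label{eq:T}
\lim_{N\to\infty}\frac1N\sum_{i,j}\big(V_\pi V_{\pi'}^\top-\rho_{\pi\pi'}I\big)_{ij}^4=0
\quad\text{for all routes $\pi,\pi'$ with a common starting node.}
\end{equation}
For $q=1$, a common initial segment cancels. The condition then says that $N^{-1}\sum_{i,j}(V_\pi)_{ij}^4\to0$ for every nonempty route.

\begin{theorem}\label{thm:main}
Fix the network, the matrices $\rho_e$ and a sequence of transforms indexed by $N$.
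\begin{itemize}
\item[(i)] Suppose that \eqref{eq:T} holds. Let $\mathcal F$ be any family of admissible local models with common $T$ and $L$, and with no restriction on $M$. Then
\[
\lim_{N\to\infty}\ \sup_{\mathcal F}\Err_N=0
\]
if and only if the source terms of $\mathcal F$ form an incompressible family.
\item[(ii)] Suppose that \eqref{eq:T} fails. Then $\Err_N\not\to0$ for some admissible local model with $M=2q$ whose only local datum is a scalar Gaussian source.
\end{itemize}
\end{theorem}

Sufficiency in (i) is proved in Sec.~\ref{sec:proof}. We give the two converses first.

\begin{IEEEproof}[Proof of necessity in (i)]
Given $\epsilon>0$, fix $N$ with $\sup_{\mathcal F}\Err_N\le\epsilon$. Take a source term $b=b_e^t$ at $v$ and a variable $Y$ with $I(b;Y)\le RM$. Generate copies $Y_n$ from $b(\omega_{v,n})$, with randomness independent of the process and of the couplings in $\Err_N$. Put $\bm Y=(Y_n)$.

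By data processing, $I(G_j;\bm Y)\le NRM$ for each site $j$. Lemma~\ref{lem:beta}, applied to the Gaussian rows, gives $\E|\E[Z_e^t\mid\bm Y]|^2\le C(\epsilon+NR)NM$. Since $\bV_e$ is orthogonal, the same bound holds for $U_e^t$. On the other hand,
\[
\E|\E[U_e^t\mid\bm Y]|^2\ge\sum_n\E|\E[U^t_{e,n}\mid Y_n]|^2\ge\frac N2\E|\E[b\mid Y]|^2-C\epsilon NM,
\]
because $G_{v,n}$ is independent of $(\omega_{v,n},Y_n)$. Hence $\beta_b(R)\le C(\epsilon+NR)$ throughout $\mathcal F$. Let $R\to0$ and then $\epsilon\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (ii)]
Let $\pi,\pi'$ violate \eqref{eq:T}, and put $W=V_\pi V_{\pi'}^\top$ and $\rho=\rho_{\pi\pi'}$. The Lipschitz function $\chi(z)=\sin z-e^{-1/2}z$ has $\E\chi(g)=\E\chi'(g)=0$. For standard Gaussians $z,z'$ with correlation $c$, we have $\E\chi(z)\chi(z')=e^{-1}(\sinh c-c)$.

Give the starting node a standard Gaussian column $x$. Send it along both routes, apply $\chi$ entrywise at their ends, and send the results back along the reversed routes. Two columns per group keep the signals separate. Condition (A2) holds because the routes do not backtrack and $\E\chi'(g)=0$. The returned columns $y=V_\pi^\top\chi(V_\pi x)$ and $y'=V_{\pi'}^\top\chi(V_{\pi'}x)$ satisfy
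\[
\frac1N\E\langle y,y'\rangle=\frac1N\sum_{i,j}\Psi(W_{ij}),\qquad\Psi(c)=e^{-1}c(\sinh c-c)\ge\frac{c^4}{6e}.
\]
SE predicts $\Psi(\rho)$. Indeed, if the walks coincide, each traversal multiplies the covariance by $\rho$. If they differ, the returning SE variables are independent at the node where the walks separate.

Suppose that $\Err_N\to0$. The prediction is then correct by \eqref{eq:mse} and polarization. If the walks differ, $\rho=0$ and \eqref{eq:T} follows for this pair. If they coincide, SE at their end node also gives $N^{-1}\sum_i|W_{ii}-\rho|\to0$. Then $N^{-1}\sum_{i\ne j}\Psi(W_{ij})\to0$, and \eqref{eq:T} follows again. Both cases contradict the choice of $\pi,\pi'$.
\end{IEEEproof}

\section{Error Behaviour: Proof of Sufficiency}\label{sec:proof}
Assume \eqref{eq:T} and incompressibility. It is enough to choose one model of $\mathcal F$ for each $N$ and to prove $\Err_N=o(1)$ along an arbitrary ultrafilter.

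\subsection{Reduction to Regular Systems}
At a given node, let $f$ and $b$ stack all the estimators and source terms. We omit the node index when possible. For a function $\theta$ of the local datum $\omega$, put
\[
\bar f(\theta,z)=\E[f(\omega,z)\mid\theta],\qquad\xi(\omega,z)=f(\omega,z)-\bar f(\theta,z).
\]

\begin{definition}
A sequence of admissible models with common $T$ and $L$, with a choice of $\theta$ at every node, is a \emph{regular system} if:
\begin{itemize}
\item[(R1)] the maps $f_e^t(\omega,\cdot)$ are smooth with common constants, and $\E[(\partial f_e^t/\partial z_{\bar e}^s)(\omega,G)]=0$ for $s<t$;
\item[(R2)] $\E|\E[b\mid\theta]|^2=o(M)$;
\item[(R3)] $\E|\E[\xi(\omega,G)\mid\theta,Y,G]|^2=o(M)$ whenever $I(\omega;Y\mid\theta)=o(M)$ and the SE vector $G$ is independent of $(\omega,Y)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:red}
It suffices to prove $\Err_N=o(1)$ for regular systems.
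\end{lemma}
\begin{IEEEproof}
Fix $\delta>0$. We construct estimators $\tilde f$, with SE variables $\tilde G$, recursively in time. Put $\varphi(\omega,z)=\E_gf_e^t(\omega,z+\delta g)$. Let $\Delta$ be the mean, under $(\omega,\tilde G^{<t})$, of its Jacobian in $z_{\bar e}^{<t}$. Set
\[
\tilde f_e^t(\omega,z)=\varphi(\omega,z)-\Delta z_{\bar e}^{<t}-\E[\varphi(\omega,\tilde G^{<t})\mid\omega]+b_e^t(\omega).
\]
This model has the same source terms and satisfies (R1). It is admissible with constant $2L$, by Gaussian integration by parts.

Let $c(\delta)$ denote any bound that is independent of $N$ and vanishes with $\delta$. Couple $G$ and $\tilde G$ by applying \eqref{eq:SE} to the stacked estimators $(f,\tilde f)$. We claim that
\[
\E|G_e^t-\tilde G_e^t|^2=\E|f_e^t(\omega,G)-\tilde f_e^t(\omega,\tilde G)|^2\le c(\delta)M.
\]
If this holds before time $t$, then $\E|\varphi(\omega,\tilde G)-f_e^t(\omega,G)|^2\le c(\delta)M$. The same bound holds for the conditional means given $\omega$. Integration by parts and (A2) give
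\[
\E|\Delta\tilde G_{\bar e}^{<t}|^2=\E\langle\varphi(\omega,\tilde G),\Delta\tilde G_{\bar e}^{<t}\rangle
\le\E\langle f_e^t(\omega,G),\Delta G_{\bar e}^{<t}\rangle+c(\delta)M=c(\delta)M,
\]
which proves the claim.

Suppose that SE holds for the new iterates $\tilde Z$. Then $f-\tilde f$, evaluated on $\tilde Z$, has total second moment at most $(c(\delta)+o(1))NM$. By (A1) and induction, so does $Z-\tilde Z$. Letting $\delta\to0$ gives SE for the original model.

It remains to choose $\theta$ for the new model. Among all sequences $Y$ with $I(\omega;Y)=o(M)$, maximize
\[
\lim M^{-1}\E|\E[\tilde f(\omega,\tilde G)\mid Y,\tilde G]|^2,
\]
where $\tilde G$ is independent of $(\omega,Y)$. The supremum is finite. It is attained by taking a $1/r$-optimal sequence for each $r$ and letting $r=r(N)$ grow slowly enough. Call a maximizer $\theta$ and append it to $\omega$. Incompressibility gives (R2). If $I(\omega;Y\mid\theta)=o(M)$, then $(\theta,Y)$ is also a competitor. Maximality and Pythagoras' theorem give (R3).
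\end{IEEEproof}

From now on the system is regular. Let $h_\tau(\theta,z)$ be the value of $h_\tau$ for the law of $\xi(\omega,z)$ given $\theta$. It is $C$-Lipschitz in $z$.

\begin{lemma}\label{lem:hide}
The number $\epsilon_\tau=\sum_v\lim M^{-1}\E h_\tau(\theta_v,G_v)^2$ tends to zero as $\tau\to\infty$.
\end{lemma}
\begin{IEEEproof}
We use Talagrand's inequality $\Was(\mu,\gamma)^2\le2\|\Sigma\|D(\mu\|\gamma)$ for $\gamma=\mathcal N(0,\Sigma)$ \cite{Tal}. We also use the identity $\frac d{ds}I(\xi;Y_s)=\frac12\E|\xi-\E[\xi\mid Y_s]|^2$ for $Y_s=\sqrt s\,\xi+g$ \cite{GSV}.

Take $\xi=\xi(\omega,G)$ and put $m(s)=\E|\E[\xi\mid\theta,G,Y_s]|^2$, which is nondecreasing. Given $(\theta,G)$, the relative entropy of $Y_s$ from $g$ has mean
\[
\frac s2\E|\xi|^2-I(\xi;Y_s\mid\theta,G)=\frac12\int_0^sm(u)\,du\le\frac s2m(s).
\]
Hence $\E h_\tau(\theta,G)^2\le m(\tau^{-2})$. By a diagonal argument, it is enough to show $m(s)=o(M)$ for every sequence $s=o(1)$.

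Let $\omega^*$ be a posterior sample of $\omega$ given $(\theta,G,Y_s)$. Then $m(s)=\E\langle\xi(\omega,G),\xi(\omega^*,G)\rangle$. Since $\omega^*$ is independent of $G$,
\[
I(\omega^*;\omega,G\mid\theta)=I(\omega^*;\omega\mid\theta,G)\le\tfrac s2\E|\xi|^2=o(M).
\]
The chain rule gives $I(\omega^*;\omega\mid\theta)=o(M)$ and $I(G;\omega,\omega^*)=o(M)$. By the second bound and Talagrand's inequality, $G$ can be coupled to a copy $G^*$ that is independent of $(\omega,\omega^*)$, with $\E|G-G^*|^2=o(M)$. Therefore $m(s)=\E\langle\xi(\omega,G^*),\xi(\omega^*,G^*)\rangle+o(M)$. This is $o(M)$ by (R3) with $Y=\omega^*$.
\end{IEEEproof}

\subsection{Jacobians and Reduced Words}
From here on, $\omega$ and $\theta$ collect the variables of all sites. The Jacobian of the iteration is a sum of products of transforms and block-diagonal matrices. We now describe these products.

A \emph{letter of order $t$} at $v$ is a matrix $A=\diag_na(\omega_{v,n},Z_{v,n}^{\le t})$, where $a$ is bounded and is $C$-Lipschitz in $z$ for the norm $\|\cdot\|_2$. Sums, products and transposes of letters at $v$ are letters. The \emph{mean} of $A$ is $\bar A=\E a(\omega_v,G_v^{\le t})$. A constant matrix $Q$ is identified with the letter $I\otimes Q$.

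\begin{definition}
A \emph{word} along a walk $e_1,\dots,e_r$, with $r\ge1$, is a product $A_r\bV_{e_r}A_{r-1}\cdots A_1\bV_{e_1}A_0$ with letters at the nodes visited. It is \emph{reduced} if the letter at every backtrack has mean zero. We allow one exceptional backtrack, at which the letter is a constant $Q$ and the factor $\bV_eQ\bV_e^\top$ is replaced by $\bV_eQ\bV_e^\top-\rho_e\circ Q$.
\end{definition}

\begin{lemma}\label{lem:const}
Reduced words with constant letters are incoherent.
\end{lemma}
\begin{IEEEproof}
Such a word vanishes if it has a non-exceptional backtrack. Otherwise, expansion over the column groups gives boundedly many terms $W\otimes Q'$ with $Q'$ bounded. Here $W$ is either $V_\pi$ for a nonempty route, or
\begin{equation}\label{eq:defect}
V_\pi\big(V_{e,k}V_{e,l}^\top-(\rho_e)_{kl}I\big)V_{\pi'}^\top,
\end{equation}
where $\pi$ and $\pi'$ continue $e$ without backtracking. Matrix \eqref{eq:defect} is the matrix in \eqref{eq:T} for the routes extended by $e$, minus $(\rho_e)_{kl}$ times the one for $\pi,\pi'$. Now use $\kappa(W\otimes Q')\le CM\sum W_{ij}^4$.
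\end{IEEEproof}

Fix $t$, and let $Z,U,f,\xi$ include all times up to $t$. Write $Z=\bV U$, where $\bV$ is orthogonal, and put $D=\diag_jf'(\omega_j,Z_j)$. The response of $Z$ to an additive perturbation of the outputs is
\[
J=(I-\bV D)^{-1}\bV .
\]
Its blocks $J_{ij}$ are indexed by sites. Since $D$ acts strictly forward in time, the inverse is a sum of at most $t$ powers and is bounded. By (R1), each component of $J$ is a sum of reduced words with letters of order $t-1$. These words begin and end with a transform and have no exceptional backtrack. This is where orthogonality enters the induction.

Let $Z^{[j]},U^{[j]},D^{[j]},J^{[j]}$ refer to the process in which site $j$ uses $\bar f(\theta_j,\cdot)$ in place of $f(\omega_j,\cdot)$. They are functions of $(\theta,\omega_{-j})$. Put
\[
\xi_j^\circ=\xi(\omega_j,Z_j^{[j]}),\qquad\xi_j=\xi(\omega_j',Z_j).
\]
By (A1), $|Z-Z^{[j]}|\le C|\xi(\omega_j,Z_j)|\le C(|\xi(\omega_j,0)|+|Z_j|)$. Consequently, for any letter $A$,
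\begin{equation}\label{eq:apriori}
\sum_j\E\big(|Z-Z^{[j]}|^2+|\xi_j^\circ|^2+|\xi_j|^2+|\dd_jZ|^2+\|\dd_jA\|_2^2\big)=O(NM).
\end{equation}

\subsection{The Induction}\label{sec:induction}
\begin{proposition}\label{prop}
The following hold for every regular system and $0\le t\le T$.
\begin{itemize}
\item[(a)] $Z-Z^{[j]}\simeq B_{\cdot j}\xi_j^\circ$, where $B_{\cdot j}$ is a bounded function of $(\theta,\omega_{-j})$ and $\|B_{ij}\|\le\eta=o(1)$.
\item[(b)] For each site $j=(v,n)$ there is a copy $G_j$ of $G_v^{\le t}$, independent of $(\theta,\omega_j)$, such that $Z_j\simeq G_j$.
\item[(c)] Reduced words with letters of order $t$ are incoherent.
\end{itemize}
\end{proposition}

Claim (b) at $t=T$, with Lemma~\ref{lem:red}, completes the proof of Theorem~\ref{thm:main}.

\begin{IEEEproof}
At $t=0$, claims (a) and (b) are empty, and Step~6 proves (c). Assume all three claims at $t-1$ for all regular systems. In particular, $J$ is incoherent.

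\emph{Step 1: Hiding along the iteration.} Claim (a) at $t-1$ gives $Z_j^{<t}\simeq(Z_j^{[j]})^{<t}$. Together with (b) at $t-1$, this yields
\begin{equation}\label{eq:hide}
\lim\frac1{NM}\sum_j\E h_\tau(\xi_j\mid\omega)^2\le\epsilon_\tau,
\end{equation}
where $h_\tau$ is applied to the conditional law. The same bound holds for $\xi_j^\circ$ given $(\theta,\omega_{-j})$. Here we used that $h_\tau$ does not increase when coordinates are removed. Apply \eqref{eq:tilde} conditionally and let $\tau\to\infty$. By Lemma~\ref{lem:hide},
\begin{equation}\label{eq:U}
Q_j\simeq0\quad\Longrightarrow\quad Q_j\xi_j\simeq0
\end{equation}
for bounded functions $Q_j$ of $\omega$. The analogous statement holds for $\xi_j^\circ$ and bounded functions of $(\theta,\omega_{-j})$.

\emph{Step 2: Proof of (a).} We have $J^{[j]}-J=J^{[j]}(D^{[j]}-D)J$. By \eqref{eq:S1} and \eqref{eq:apriori}, Lemma~\ref{lem:inc}(i) applies to $\Delta_j=D^{[j]}-D$. Hence $J^{[j]}_{\cdot j}\simeq J_{\cdot j}$. The matrix with blocks $J_{ij}^{[j]}$ therefore has $\E\kappa=o(NM)$. Let $B$ be its part with small singular values in \eqref{eq:split}. Then $B$ has the stated properties, and $B_{\cdot j}\simeq J_{\cdot j}^{[j]}\simeq J_{\cdot j}$.

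Condition on $(\theta,\omega_{-j})$. At the sites $i\ne j$, use (a) at $t-1$ and Lemma~\ref{lem:lin}, and let $\tau\to\infty$ after $N\to\infty$. This gives
\[
(U_i-U_i^{[j]})_{i\ne j}\simeq\big(D_i^{[j]}(Z_i-Z_i^{[j]})\big)_{i\ne j}.
\]
At site $j$, Step~1 gives $U_j-U_j^{[j]}\simeq\xi_j^\circ$ and $D_j^{[j]}(Z_j-Z_j^{[j]})\simeq0$. Thus $(I-\bV D^{[j]})(Z-Z^{[j]})\simeq\bV_{\cdot j}\xi_j^\circ$. Inverting and using \eqref{eq:U} proves (a). In particular, $Z_j\simeq Z_j^{[j]}$.

\emph{Step 3: A chain rule.} Let $\phi_i$ be smooth maps that may depend on $\theta$ and $\omega_i$, and put $\Phi_i=\phi_i(Z_i)$. Apply (a) and Lemma~\ref{lem:lin}, subtract the mean over $\omega_j$, and replace $\omega_j$ by $\omega_j'$. We obtain
\[
(\dd_j\Phi_i)_{i\ne j}\simeq\big(\phi_i'(Z_i^{[j]})B_{ij}\,\xi(\omega_j',Z_j^{[j]})\big)_{i\ne j}.
\]
The last vector may be replaced by $\xi_j$, since $Z_j\simeq Z_j^{[j]}$. Moreover,
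\[
\|\phi_i'(Z_i^{[j]})B_{ij}-\phi_i'(Z_i)J_{ij}\|_2\le C\eta|Z_i-Z_i^{[j]}|+C\|B_{ij}-J_{ij}\|_2 .
\]
By \eqref{eq:apriori}, \eqref{eq:U} and \eqref{eq:diag}, it follows that
\begin{equation}\label{eq:chain}
(\dd_j\Phi_i)_{i\ne j}\simeq\big(\phi_i'(Z_i)J_{ij}\xi_j\big)_{i\ne j},\qquad J_{jj}\xi_j\simeq0 .
\end{equation}
If the $\phi_i$ depend on $\theta$ only, the same argument includes $i=j$. In particular, $\dd_jZ\simeq J_{\cdot j}\xi_j$.

\emph{Step 4: A Stein identity.} Let $\Sigma_i$ be the SE covariance of $Z_i$. Let the smooth maps $\phi_i$ depend on $\theta$ only, take values in the space of $Z_i$, and satisfy $\sum_i\E|\phi_i(0)|^2=O(NM)$. We show that
\begin{equation}\label{eq:stein}
\sum_i\E\big[\langle Z_i,\phi_i(Z_i)\rangle-\tr(\Sigma_i\phi_i'(Z_i))\big]=o(NM).
\end{equation}
By (b) at $t-1$ and (R2), $\E_\theta U\approx0$, and so $\E_\theta Z\approx0$. Put $\Phi'=\diag_i\phi_i'(Z_i)$. Then \eqref{eq:cov} and \eqref{eq:chain} give
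\begin{equation}\label{eq:kernel}
\E\langle Z,\Phi\rangle=\int_0^1\E\tr(\Phi'JS\hat J^\top)\,dp+o(NM),\qquad
S=\diag_j\E[\xi_j\hat\xi_j^\top\mid\omega,\hat\omega].
\end{equation}

Run the process on $\omega$ and $\hat\omega$ side by side. This \emph{doubled system} has $2M$ columns and local data $(\omega_j,\hat\omega_j,\sigma_j)$, where $\sigma_j$ indicates that $j\in\mathcal S$. It is regular with $(\theta_j,\sigma_j)$ in place of $\theta_j$. Indeed, each half has the original SE law and its datum is independent of $\sigma_j$, so (R1)--(R3) can be checked on each half. This holds for every sequence $p=p(N)$. The induction hypothesis therefore applies to the doubled system, uniformly in $p$.

We next replace $S$ by a letter. Regard $\xi(\cdot,z)$ as a Hilbert--Schmidt operator $K_j(z)$ from $L^2(\mathrm{Law}(\omega_j\mid\theta_j))$ to the output space. It is Lipschitz in $z$, and $S_j=K_j(Z_j)K_j(\hat Z_j)^\top$. Project $K_j(z)$ onto the convex set $\{\|K\|\le\tau\}$ in the norm $\|\cdot\|_2$. This keeps the Lipschitz property, and by \eqref{eq:tilde} it moves $K_j(z)$ by at most $h_\tau(\theta_j,z)$. The resulting $S_\tau$ consists of letters of order $t-1$ of the doubled system, and
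\[
\E\|S-S_\tau\|_1\le(C\sqrt{\epsilon_\tau}+o(1))NM.
\]

Each component of $JS_\tau\hat J^\top$ is a sum of words. In each word, only the letter at the junction of the two halves can prevent it from being reduced. If the junction is a backtrack with letter $A$, write
\[
\bV_eA\bV_e^\top=\bV_e(A-\bar A)\bV_e^\top+\big[\bV_e\bar A\bV_e^\top-\rho_e\circ\bar A\big]+\rho_e\circ\bar A .
\]
The first two terms give reduced words. The third removes one transform from each half and merges with its neighbours into a new junction letter. Repeat this operation. It ends with a reduced word, unless both halves are exhausted together, in which case it ends with a constant.

The same procedure applies with $\bV^\top J=I+DJ$ in place of $J$, that is, without the outermost transforms. Complete cancellation then leaves a letter. By (c) at $t-1$,
\begin{equation}\label{eq:two}
\bV^\top JS_\tau\hat J^\top\bV=A_p+\text{incoherent},\qquad JS_\tau\hat J^\top=\Gamma_p+\text{incoherent}.
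\end{equation}
Here $A_p$ is a letter at each node, and $\Gamma_p$ is a constant letter at each node. The components of $\Gamma_p$ between different directed edges vanish. For each pair of times, its $(e,e)$ component is $\rho_e\circ(\bar A_p)_{ee}$.

To identify these constants, apply \eqref{eq:cov} to $U$ and $QU$, where $Q$ is a constant letter at one node with $\|Q\|\le1$. Use $\dd_jU\simeq\bV^\top J_{\cdot j}\xi_j$, the first relation in \eqref{eq:two}, and \eqref{eq:diag}. Both $\E\langle U,QU\rangle$ and $\E\tr(QA_p)$ are evaluated by (b) at $t-1$, the latter in the doubled system. Taking the supremum over $Q$ gives
\[
\Big\|\E f(\omega_v,G_v)f(\omega_v,G_v)^\top-\int_0^1\bar A_p\,dp\Big\|_1\le(C\sqrt{\epsilon_\tau}+o(1))M .
\]
By \eqref{eq:SE}, the same bound holds for $\Sigma_i-\int_0^1\Gamma_p\,dp$ at each node. Insert the second relation of \eqref{eq:two} into \eqref{eq:kernel}, use \eqref{eq:diag}, and let $\tau\to\infty$. This proves \eqref{eq:stein}.

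\emph{Step 5: Proof of (b).} For any two square-integrable vectors $x,y$, there is a function $F$ with $1$-Lipschitz gradient such that
\begin{equation}\label{eq:zol}
\Was(x,y)^2\le4\,\E[F(y)-F(x)],\qquad|\nabla F(0)|^2\le2\E(|x|^2+|y|^2).
\end{equation}
We include a proof of this comparison from \cite{BB}. An optimal coupling satisfies $y\in\partial\psi(x)$ for a closed convex function $\psi$ \cite[Thm.~5.10]{Villani}. The field $\nabla F(m)=m-\mathrm{prox}_\psi(2m)$ is a $1$-Lipschitz gradient. At $m=(x+y)/2$ it equals $w=(y-x)/2$. Hence $F(y)-F(x)\ge\int_{-1}^1(1-|s|)|w|^2ds=|w|^2$ and $|\nabla F(0)|\le|x|+|y|$.

Fix $\delta>0$. Given $\theta$, apply \eqref{eq:zol} to $x=G+\delta g$ and $y=Z_i+\delta g$, where $G\sim\mathcal N(0,\Sigma_i)$ is independent. Call the resulting function $F_i$. For $0\le u\le\pi/2$, the maps $\phi_i(z)=\E_{G,g}\nabla F_i(z\sin u+G\cos u+\delta g)$ satisfy the hypotheses of Step~4 uniformly in $u$. Gaussian integration by parts gives
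\[
\frac d{du}\E F_i(Z_i\sin u+G\cos u+\delta g)=\cos u\;\E\big[\langle Z_i,\phi_i(Z_i)\rangle-\tr(\Sigma_i\phi_i'(Z_i))\big].
\]
Sum over $i$, integrate using \eqref{eq:stein}, and let $\delta\to0$. We get
\[
\textstyle\sum_i\E\,\Was\big(\mathrm{Law}(Z_i\mid\theta),\mathcal N(0,\Sigma_i)\big)^2=o(NM).
\]
Finally, $Z_i\simeq Z_i^{[i]}$, and $Z_i^{[i]}$ is independent of $\omega_i$ given $\theta$. So the conditioning may include $\omega_i$, which proves (b).

\emph{Step 6: Proof of (c).} We use Lemma~\ref{lem:prod} in the Appendix. Its hypothesis \eqref{eq:far} holds for $A-\E_\theta A$ when $A$ is a smoothed letter of order $t$, by \eqref{eq:S2}, \eqref{eq:hide} and \eqref{eq:chain}. For $t=0$ the hypothesis is trivial. Smoothing a letter at scale $\delta$ keeps its operator norm bound and changes it by at most $C\delta\sqrt{NM}$ in $\|\cdot\|_2$. The conclusion of the lemma therefore holds for all letters of order $t$.

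Take a reduced word. We may omit its end letters, and we leave any exceptional factor intact. By (b), every other letter has $\E_\theta A\approx A^\theta$, where $A^\theta=\diag_j\E[a(\omega_j,G_j)\mid\theta_j]$. Thus
\[
A\approx(A-\E_\theta A)+A^\theta,\qquad A^\theta=(A^\theta-\bar A)+\bar A .
\]

First consider reduced words in the letters $A^\theta$, and expand them by the second identity. In each term, factors $A^\theta-\bar A$ alternate with reduced words that have constant letters. The latter are incoherent by Lemma~\ref{lem:const}. Lemma~\ref{lem:prod}, applied to the independent variables $\theta_j$ without conditioning, shows that each term is incoherent.

Now expand the original word by the first relation. Factors $A-\E_\theta A$ alternate with reduced words in the letters $A^\theta$, which are incoherent functions of $\theta$. A second use of Lemma~\ref{lem:prod} proves (c).
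\end{IEEEproof}

\section{Applications: Correlated Channels and Coded MIMO Systems}
\subsection{Partially Correlated Haar Transforms}
For each edge, let $W_{e,1},\dots,W_{e,q}$ be deterministic orthogonal matrices, with $W_{\bar e,k}=W_{e,k}^\top$. Let the $O_e$ be Haar matrices, independent across directed edges and of the local data. Put
\begin{equation}\label{eq:haar}
V_{e,k}=O_eW_{e,k}O_{\bar e}^\top .
\end{equation}
Each $V_{e,k}$ is Haar. On one edge, every joint law that is invariant under common left and right rotations is a mixture of such laws.

\begin{corollary}\label{cor:haar}
Suppose that $N^{-1}\tr(W_{e,k}W_{e,l}^\top)\to(\rho_e)_{kl}$. Let $\mathcal F$ be a family of admissible models with common $T,L$ and incompressible source terms. Then $\sup_{\mathcal F}\Err_N\to0$ in probability over the transforms \eqref{eq:haar}.
\end{corollary}
\begin{IEEEproof}
By telescoping, each matrix in \eqref{eq:T} is a linear combination of matrices \eqref{eq:defect} and products along nonempty routes. Write $O_e=O_e'S_eO_e''$, with independent Haar factors and a diagonal matrix $S_e$ of IID uniform signs. Each product then alternates sign matrices with other factors.

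Because routes do not backtrack, each other factor is either Haar or of the form $OQO^\top$, with $O$ Haar, $\|Q\|\le2$ and $\tr Q=o(N)$. In both cases the entries have fourth central moments $O(N^{-2})$, by concentration on the orthogonal group. Their means vanish off the diagonal and are $o(1)$ on it. These factors are therefore incoherent with $M=1$.

Apply Lemma~\ref{lem:prod} to the signs, conditionally on the Haar factors. This gives \eqref{eq:T} in expectation. Every subsequence then has a further subsequence along which \eqref{eq:T} holds almost surely, and Theorem~\ref{thm:main} applies along it.
\end{IEEEproof}

\underline{\textbf{Notes:}} Recursion \eqref{eq:SE} reduces to the MMV case when all entries of $\rho_e$ are $1$, and to the MT case when $\rho_e=I$. Joint orthogonalization matters here. If $V_1$ and $V_2$ connect the same two nodes but are orthogonalized port by port, they form two edges with $q=1$. Condition \eqref{eq:T} then requires $N^{-1}\tr(V_1^\top V_2)^r\to0$ for \emph{every} $r\ge1$. With joint orthogonalization, the ensemble \eqref{eq:haar} only needs the first of these traces to converge.

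\subsection{Coded Transmission over a Fixed MIMO Channel}
Consider the observation $\Lambda VX+\Upsilon$. The diagonal entries $\lambda_n$ of $\Lambda$ are IID and bounded, and $\Upsilon$ is white Gaussian noise of fixed variance. The orthogonal matrix $V$ is deterministic, with $N^{-1}\sum V_{ij}^4\to0$. It may be a cosine or Hadamard transform, or a direct sum of such blocks of slowly growing size.

Let $(\mathcal C_M)$ be a sequence of binary linear codes of increasing lengths $M$ and dual distance at least three, written with symbols $\pm1$. The rows of $X$ are independent uniform codewords. They are centred and have identity covariance.

We consider admissible OAMP receivers with common $T$ and $L$. The first message of the source node is $X$. Its later estimators have the usual decoder symmetry $f(c\circ x,c\circ z)=c\circ f(x,z)$ for $c\in\mathcal C_M$. The estimators at the observation node are linear in the messages and the noise row, with bounded diagonal coefficient matrices that depend on $\lambda_n$. The decoders need not be local.

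\begin{corollary}
For these receivers, SE holds uniformly over the code sequence if and only if, for every $\epsilon>0$, the fraction of codewords of Hamming weight at most $(\frac12-\epsilon)M$ decays exponentially in $M$.
\end{corollary}
\begin{IEEEproof}
By induction, the SE law is invariant under sign changes by codewords. At the source node this gives $b(x)=x\circ b(\bm1)$, and (A3) bounds the entries of $b(\bm1)$ by $L$. At the observation node, each source term is a centred Gaussian of bounded covariance given $\lambda_n$. By Lemma~\ref{lem:beta} and Theorem~\ref{thm:main}, uniform SE is equivalent to incompressibility of a uniform codeword $x$.

Suppose that the fraction is at most $e^{-aM}$ for large $M$, where $a=a(\epsilon)>0$. Let $I(x;Y)\le RM$, and let $x^*$ be a posterior sample given $Y$. Then $I(x;x^*)\le RM$ and $\E|\E[x\mid Y]|^2=\E\langle x,x^*\rangle$. For independent codewords, the event $\langle x,x^*\rangle\ge2\epsilon M$ has probability at most $e^{-aM}$. Data processing gives $\beta_x(R)\le2\epsilon+(R+M^{-1}\log2)/a$. Any finite set of codes is incompressible by Pinsker's inequality, so the whole sequence is incompressible.

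Conversely, suppose that the fraction is $e^{-o(M)}$ along a subsequence. Draw $c$ uniformly from these low-weight codewords and put $Y=x\circ c$. Then $I(x;Y)=o(M)$ and $\E\langle x,Y\rangle\ge2\epsilon M$. Hence $\E|\E[x\mid Y]|^2\ge4\epsilon^2M$.
\end{IEEEproof}

Typical random linear codes of any fixed rate in $(0,1)$ meet the criterion, by a first-moment count. Every sequence of vanishing rate violates it, because the zero-weight codeword alone forms a fraction $e^{-o(M)}$. Simplex codes are an example, although their symbols are uniform and pairwise independent.

\section{Conclusion}
For IID local data and admissible Lipschitz estimators, we characterized when the SE of OAMP is valid with no relation between $M$ and $N$. The transforms must satisfy the fourth-moment condition \eqref{eq:T}, and the source terms must be incompressible. After joint orthogonalization, partial correlation enters SE through the single factor $\rho_e$.

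The results concern a fixed number of iterations and expectations over the local data. They give no convergence rate and make no claim of Bayes optimality. Explicit rates, and networks that grow with $N$, are left for future work.

\appendices
\section{Products of Incoherent Matrices and Centred Diagonals}
Let the $\omega_j$ be independent given $\theta$. Consider a bounded block-diagonal function $A$ of $\omega$, whose blocks are labelled by distinct indices $j$. Assume that $\E_\theta A=0$ and $\sum_j\E\|\dd_jA\|_2^2=O(NM)$. Write $\dd_jA=L_j+F_j$, where the \emph{local part} $L_j$ keeps only the block labelled $j$, if there is one. Our hypothesis on the remaining part is
\begin{equation}\label{eq:far}
F_j\simeq\mathcal H(J_{\cdot j}\xi_j),\qquad\mathcal H(y)=\diag_i\sum_\alpha y_{i\alpha}H_{i\alpha}.
\end{equation}
Here $J$ and the $H_{i\alpha}$ are functions of $\omega$, $J$ is incoherent, and $(H_{i\alpha})_\alpha$ satisfies \eqref{eq:S2} for each $i$. Each $\xi_j$ is a function of $(\omega,\omega_j')$ that is centred given $\omega$. We require $\sum_j\E|\xi_j|^2=O(NM)$ and \eqref{eq:hide}, with $\epsilon_\tau\to0$. If each block of $A$ depends only on its own variable, then $F_j=0$ and the hypothesis is trivial.

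\begin{lemma}\label{lem:prod}
Let $A_1,\dots,A_r$ be as above, and let $B_0,\dots,B_r$ be incoherent functions of $\theta$. Then $W=B_0A_1B_1\cdots A_rB_r$ is incoherent.
\end{lemma}
\begin{IEEEproof}
We use induction on $r$, the case $r=0$ being the assumption. Thus every proper subproduct that begins and ends with a $B$ is incoherent. Let $\tilde\xi_j=\tau\E[g_j^*\mid\omega,\omega_j']$ be given by \eqref{eq:tilde}, with the couplings chosen independently given $\omega$.

\emph{Step 1: A product rule.} We first show that
\begin{equation}\label{eq:F4}
\textstyle\sum_j\E\|F_j\|_4^4=o(NM).
\end{equation}
Replacing $F_j$ by $\mathcal H(J_{\cdot j}^\flat\tilde\xi_j)$ causes a total squared error of at most $(C\epsilon_\tau+o(1))NM$. By Jensen's inequality, \eqref{eq:S2} and Lemma~\ref{lem:inc}(iii),
\[
\sum_j\E\|\mathcal H(J_{\cdot j}^\flat\tilde\xi_j)\|_4^4\le\tau^4\sum_j\E\|\mathcal H(J_{\cdot j}^\flat g)\|_4^4\le C\tau^4\eta^2NM .
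\]
Apply Lemma~\ref{lem:inc}(ii) to the matrix whose $(i,j)$ block is block $i$ of $F_j$. Taking expectations and letting $\tau\to\infty$ gives \eqref{eq:F4}.

Put $\Delta_jA=A(\omega_{-j},\omega_j')-A(\omega)$. This is a difference of two variables with the law of $\dd_jA$, so its non-local part also satisfies \eqref{eq:F4}. Expand $\Delta_jW$. Up to bounded factors, each term with two or more differences contains $\Delta_jA_s\,P\,\Delta_jA_{s'}$, with $P$ incoherent. Its contributions with a local part are $\simeq0$ by Lemma~\ref{lem:inc}(i). The remaining one is $\simeq0$ by \eqref{eq:F4} and H\"older's inequality. Subtracting the mean over $\omega_j'$, we obtain
\begin{equation}\label{eq:leib}
\dd_jW\simeq\sum_sP_s\,\dd_jA_s\,Q_s,\qquad\text{where }W=P_sA_sQ_s .
\end{equation}

\emph{Step 2: The fluctuation of $W$.} Define the norm
\[
\|Y\|_*=\inf_{Y=Y'+Y''}\big\{(NM)^{-1/2}\|Y'\|_2+(NM)^{-1/4}\kappa(Y'')^{1/4}\big\}.
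\]
By Lemma~\ref{lem:inc}(ii), a bounded $Y$ with $\E\|Y\|_*=o(1)$ is incoherent.

Let $P,Q$ be incoherent, and let $g$ be independent of $(P,Q,\mathcal H)$. We claim that
\begin{equation}\label{eq:series}
\E\|P\mathcal H(g)Q\|_*=o(1).
\end{equation}
Only the second bound in \eqref{eq:S2} is needed for this. For any $P,Q$ with bounded block rows and columns, it gives
\[
\E_g\|P\mathcal H(g)Q\|_2^2=\sum_{n,\alpha}\|P_{\cdot n}H_{n\alpha}Q_{n\cdot}\|_2^2\le C\min(\|P\|_2^2,\|Q\|_2^2).
\]
So we may replace $P,Q$ by $P^\flat,Q^\flat$. Block $(i,j)$ of the product is then $Y=\sum_{n,\alpha}g_{n\alpha}P_{in}^\flat H_{n\alpha}Q_{nj}^\flat$. Both $\E_gYY^\top$ and $\E_gY^\top Y$ have norm at most $C\eta^2$. By Lemma~\ref{lem:inc}(iii), $\E\kappa(P^\flat\mathcal H(g)Q^\flat)\le C\eta^2NM$. This proves \eqref{eq:series}.

Now sum \eqref{eq:leib} over $j$, use \eqref{eq:far}, and replace $\xi_j$ by $\tilde\xi_j$. Given $\omega$, the errors for different $j$ are independent and centred. They therefore change $\E\|\cdot\|_*$ by at most $C\sqrt{\epsilon_\tau}+o(1)$. Two kinds of terms remain.
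\begin{itemize}
\item The first is $P\mathcal H(J\tilde\xi)Q$. By Jensen's inequality, its expected norm is at most $\tau\E\|P\mathcal H(Jg)Q\|_*$. Since $Jg$ has bounded covariance, this is at most $C\tau\E\|P\mathcal H(g)Q\|_*=o(1)$.
\item The second is $P(\sum_jL_j)Q$. By symmetrization, its expected norm is at most $C\E\|P(\sum_jg_jL_j)Q\|_*$. This is $o(1)$ by \eqref{eq:series}, with one bounded coefficient per block.
\end{itemize}
Letting $\tau\to\infty$ gives $\E\|\sum_j\dd_jW\|_*=o(1)$.

In \eqref{eq:pisier} with $F=W$, the expectation under the integral is at most $\E\|\sum_j\dd_jW\|_*$, by Jensen's inequality. It is also at most $C\sqrt p$, by orthogonality of the increments. Hence $\E\|W-\E_\theta W\|_*=o(1)$, and $W-\E_\theta W$ is incoherent.

\emph{Step 3: The mean of $W$.} We show that $\E\|\E_\theta W\|_1=o(NM)$. Since $W$ is bounded, this gives $\E_\theta W\approx0$ and completes the proof. For $r=1$ the mean is zero.

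For $r>1$, apply \eqref{eq:cov} to $A_1$ and $B_1A_2\cdots B_r$, and use the product rule on the second factor. By the Cauchy--Schwarz inequality, each use of $\simeq$ costs $o(NM)$ in expected trace norm, uniformly in $p$. It remains to bound
\[
\sum_j\E[\dd_j\hat A_1\,P\,\dd_jA_s\mid\omega,\hat\omega],
\]
where $P$ is an incoherent function of $\omega$. Terms with a local part contribute $o(NM)$, by Lemma~\ref{lem:inc}(i) and the Cauchy--Schwarz inequality.

In the remaining term, use \eqref{eq:far} on both sides and replace both vectors $\xi_j$ as in \eqref{eq:tilde}. This costs at most $(C\sqrt{\epsilon_\tau}+o(1))NM$. The result has blocks
\[
Y_{in}=\sum_{\alpha,\alpha'}(\Gamma_{in})_{\alpha\alpha'}\,\hat H_{i\alpha}P_{in}H_{n\alpha'},\qquad\Gamma=\hat J\Omega J^\top .
\]
Here $\hat H$ and $\hat J$ belong to $\hat A_1$, while $H$ and $J$ belong to $A_s$. The matrix $\Omega$ is the block-diagonal cross-covariance of the two replaced vectors. Thus $\|\Omega\|\le\tau^2$ and $\|\Gamma\|\le C\tau^2$. By \eqref{eq:S2},
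\[
\|Y_{in}\|_2^2\le C\sum_\alpha\Big\|P_{in}\sum_{\alpha'}(\Gamma_{in})_{\alpha\alpha'}H_{n\alpha'}\Big\|_2^2
\le C\min\big(\|P_{in}\|^2\|\Gamma_{in}\|_2^2,\ \|P_{in}\|_2^2\|\Gamma_{in}\|^2\big).
\]
The matrix $Y$ is linear in $P$. Using the first bound for $P^\flat$ and the second for $P^\sharp$, we get
\[
\E\|Y\|_2^2\le C\tau^4\big(\eta^2NM+\E\|P^\sharp\|_2^2\big)=o(NM).
\]
Since $\|Y\|_1\le C\sqrt{NM}\,\|Y\|_2$, letting $\tau\to\infty$ finishes the proof.
\end{IEEEproof}

\end{document}
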